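\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\title[Distribution-Free Guarantees for Multiplicative Noise Conditioning]{Distribution-Free Guarantees for Sampling Processes\\ with Multiplicative Noise Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\md}{\mu_{\mathrm{data}}}
\newcommand{\se}{\sigma_\varepsilon}
\allowdisplaybreaks

\begin{document}

\begin{abstract}
A model with multiplicative noise conditioning divides one noise-independent network by a power of the noise level, so it cannot represent the true score. Its success has been attributed to the modes of a smoothed density or to low-dimensional structure in the data. We prove guarantees that need no such structure. For every distribution on $[-1,1]^d$, annealed Langevin dynamics driven by the optimal model and stopped at a random time outputs a data point plus noise of nearly the smallest training magnitude. At a fixed resolution, the joint law of the point and the noise has relative entropy $O(\log d)$ with respect to the ideal law. No mixing is required. The reason is that the training density satisfies a dimension-free differential inequality for the Fokker--Planck operator at all noise levels at once. The exact score lacks this property, and incurs an error of order $d$ even for Gaussian data. We also bound the bias of the suitably stopped deterministic dynamics by a sharp dimension-free factor, and show that the Langevin guarantee cannot be upgraded to total variation.
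\end{abstract}

\maketitle

\section{Introduction}
Score-based generative models learn the scores $\nabla\log p_\sigma$ of Gaussian perturbations $p_\sigma$ of a data distribution $\md$, for noise levels $\se\le\sigma\le\sigma_T$. They then sample by annealed Langevin dynamics or by a related differential equation \cite{SE19,SSKKEP}. Song and Ermon \cite{SE20} obtained high-quality images from a model of the form $s_\theta(x)/\sigma$, although the scores do not factor in this way. Kim \cite{Kim} computed the best model of the form $\sigma^{-\alpha}s_\theta(x)$ and showed that, once the Brownian term is removed from the sampler, trajectories approach critical points of a smoothed data density. This leaves open how the law of the samples is related to $\md$, and what the sampler does when its noise is kept.

Other work studies networks that are not told the noise level. A common explanation is that, in high dimension, the noise level can be read off from a single noisy input \cite{SJZH,SDM,Chavez}. Kadkhodaie, Pooladian, Chewi and Simoncelli \cite{KPCS} turn this into a relative entropy bound with a term proportional to $k^3/d$, where $k$ is the logarithm of a covering number of the data. For particular weightings of the loss, time-independent dynamics reach the data law exactly when its support is sufficiently thin \cite{Christensen,BTM}. Zhou, Zhang and Wright \cite{ZZW} prove fidelity and coverage for gradient ascent near a manifold. None of these results controls the sampler of \cite{SE20} for general data, which may have full dimension and need not reveal the noise level.

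Our main result, Theorem \ref{Tmain}, does so. Let $\alpha=1$ and let $\md$ be any distribution on $[-1,1]^d$. Start annealed Langevin dynamics from Gaussian noise, and let the last level run for a random time. Then the output can be written as
\[
X=Y+\sqrt\tau\,Z,\qquad \sqrt\tau\approx\se,\qquad
\KL\big(\Law(Y,Z)\,\big\|\,\md\otimes\mathcal N(0,I)\big)=O(\log d+\se^{-2}).
\]
For fixed $\se$, the error per coordinate is thus $O(d^{-1}\log d)$, uniformly in the data. We assume no manifold structure, no smoothness and no functional inequality.

In Section \ref{sec-2}, we recall the optimal model and derive the identity behind all our results. The Fokker--Planck operator of the sampler maps the training density to a signed mixture of the densities $p_\sigma$, with coefficients that depend neither on $d$ nor on $\md$. The two endpoint terms have a favorable sign whenever the sampling level lies in the training range. In Section \ref{sec-3}, we describe the samplers.

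In Section \ref{sec-4}, we first show that annealed Langevin dynamics remains dominated by the training density, for every schedule and with a dimension-free constant (Theorem \ref{Tdom}). This is false for the exact score (Proposition \ref{Pexact}), so in this respect the restricted model is better than the function it was meant to approximate. We then prove the main result, and extend it to an imperfect network and to discrete time (Theorem \ref{Tlearn}). These guarantees are one-sided. In the terminology of \cite{SBLBG} they concern precision, and Proposition \ref{Precall} shows that recall can fail. Finally, we show that the autonomous system of \cite{Kim}, suitably stopped, has density at most $(\sigma_T/\se)^\alpha p_{\se}$, and that this factor has the optimal order (Theorem \ref{Tode}).

Several ingredients are known. Integrating a continuity equation in time to get a stationary flux underlies \cite{BTM,ZZW} and is related to the construction of Dacorogna and Moser \cite{DM}. In particular, the deterministic case $\alpha=0$ of Theorem \ref{Tode} is the marked-point argument of \cite{ZZW}. Weighting paths by a Fokker--Planck residual is the device behind Jarzynski's identity and its variants \cite{Jarzynski,VJ}. We use Girsanov's theorem as in \cite{CCLLSZ}. That a variance mismatch can take Langevin dynamics out of the training region was observed, for posterior sampling, in \cite{XGP}.

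\section{Training the model}\label{sec-2}
In this section, $\md$ is an arbitrary probability measure on $\R^d$, $\alpha\ge0$, and $0<\se<\sigma_T<\infty$. We use the same symbol for a density and its measure.

\subsection{Training objective}
It is convenient to index the noise by its variance $\tau$. Put $a=\se^2$ and $b=\sigma_T^2$, let $\gamma_\tau$ be the density of $\mathcal N(0,\tau I)$, and write $q_\tau=\md*\gamma_\tau=p_{\sqrt\tau}$. As in \cite{Kim}, we use the continuous-time objective with likelihood weighting. By \cite{Vincent}, it equals, up to an additive constant,
\begin{equation}\label{loss}
\int_a^b\int_{\R^d}\big|\tau^{-\alpha/2}s_\theta(x)-\nabla\log q_\tau(x)\big|^2q_\tau(x)\,dx\,d\tau .
\end{equation}
For $\alpha=1$, this is the continuous version of the objective in \cite{SE20}.

\subsection{Optimal model}
Define the smooth positive functions
\[
L:=\int_a^b\tau^{-\alpha/2}q_\tau\,d\tau,\qquad \tilde L:=\int_a^b\tau^{-\alpha}q_\tau\,d\tau .
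\]
Completing the square, as in \cite[Proposition 2.1]{Kim}, shows that \eqref{loss} is a constant plus the excess loss
\[
\mathcal E:=\int_{\R^d}|s_\theta-s_*|^2\tilde L\,dx,\qquad\text{where}\qquad s_*:=\frac{\nabla L}{\tilde L}.
\]
We call $\bar p:=\tilde L/M$, with $M:=\int_a^b\tau^{-\alpha}d\tau$, the \emph{training density}.

Let $\Pi$ be the law of an independent triple $(\tau,Y,Z)$, where $\tau$ has density $\tau^{-\alpha}/M$ on $[a,b]$, $Y\sim\md$ and $Z\sim\gamma_1$. Then $Y+\sqrt\tau Z$ has density $\bar p$. Let $\Pi_x$ be the conditional law of the triple given $Y+\sqrt\tau Z=x$. Explicitly, $(\tau,Y)$ has law
\[
\tilde L(x)^{-1}\tau^{-\alpha}\gamma_\tau(x-y)\,d\tau\,d\md(y),
\]
and $Z=(x-Y)/\sqrt\tau$. Writing $\langle\cdot\rangle_x$ for expectation under $\Pi_x$, we have
\begin{equation}\label{post}
s_*(x)=-\big\langle\tau^{(\alpha-1)/2}Z\big\rangle_x .
\end{equation}

\begin{proposition}\label{Pid}
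For $\vartheta\ge0$, put $c_\vartheta(\tau):=\tau^{-\alpha/2}-\vartheta\tau^{-\alpha}$. Then
\begin{equation}\label{identity}
\vartheta\Delta\tilde L-\nabla\cdot(\tilde Ls_*)=2c_\vartheta(a)q_a-2c_\vartheta(b)q_b+2\int_a^bc_\vartheta'(\tau)q_\tau\,d\tau .
\end{equation}
In particular, for every $\varsigma\in[\se,\sigma_T]$,
\begin{equation}\label{super}
\Delta\tilde L-\nabla\cdot(\tilde L\,\varsigma^{-\alpha}s_*)\le V_\varsigma\tilde L,\qquad
V_\varsigma(x):=\Big\langle\frac\alpha\tau\Big(2-\frac{\tau^{\alpha/2}}{\varsigma^\alpha}\Big)\Big\rangle_x\le\frac{2\alpha}{\se^2}.
\end{equation}
\end{proposition}
\begin{proof}
We have $\tilde Ls_*=\nabla L$ and $\Delta q_\tau=2\partial_\tau q_\tau$. Hence the left side of \eqref{identity} is $-2\int_a^bc_\vartheta\,\partial_\tau q_\tau\,d\tau$, and we integrate by parts in $\tau$. If $\vartheta=\varsigma^\alpha$, then $c_\vartheta(a)\le0\le c_\vartheta(b)$, so both endpoint terms are nonpositive. Dropping them and dividing by $\varsigma^\alpha$ gives \eqref{super}.
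\end{proof}

\section{Sampling methods}\label{sec-3}
In this section, we describe the samplers driven by $s_*$. The field $s_*$ is smooth and grows at most linearly (Lemma \ref{Lgrowth}), so the equations below have unique global solutions.

\subsection{Annealed Langevin dynamics}
A \emph{schedule} is a right-continuous function $\varsigma:[0,\infty)\to[\se,\sigma_T]$ that is piecewise constant with finitely many jumps. The sampler is
\begin{equation}\label{ALD}
dX_t=\varsigma(t)^{-\alpha}s_*(X_t)\,dt+\sqrt2\,dW_t,\qquad \nu_t:=\Law(X_t).
\end{equation}
In practice one uses a learned field $s_\theta$ and a time grid that contains $0$ and the jumps of $\varsigma$. If $\lfloor t\rfloor$ denotes the last grid point not exceeding $t$, the interpolated Euler scheme is
\begin{equation}\label{Euler}
d\hat X_t=\varsigma(t)^{-\alpha}s_\theta(\hat X_{\lfloor t\rfloor})\,dt+\sqrt2\,dW_t .
\end{equation}

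\subsection{Probability flow ODE}
After a change of time, the probability flow ODE becomes the case $\vartheta=0$ of
\begin{equation}\label{auto}
dX_t=s_*(X_t)\,dt+\sqrt{2\vartheta}\,dW_t,
\end{equation}
and one level of \eqref{ALD} becomes the case $\vartheta=\varsigma^\alpha$ \cite[Section 4.1]{Kim}. The left side of \eqref{identity} is the Fokker--Planck operator of \eqref{auto} applied to $\tilde L$.

\section{Behavior of sampling processes}\label{sec-4}
In this section, we first control the law of \eqref{ALD} at all times. We then describe its final output, and lastly we treat \eqref{auto} at low temperature.

\subsection{Domination by the training density}
Suppose that $\nu_0=h_0\bar p$, and define
\begin{equation}\label{work}
H_t:=\log h_0(X_0)+\int_0^tV_{\varsigma(s)}(X_s)\,ds .
\end{equation}

\begin{theorem}\label{Tdom}
For every $d$, every $\md$, every $\alpha\ge0$ and every schedule, the solution of \eqref{ALD} satisfies
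\begin{equation}\label{FK}
\E\big[g(X_t)e^{-H_t}\big]\le\int g\,\bar p\,dx\qquad\text{for all Borel }g\ge0 .
\end{equation}
Consequently,
\[
\nu_t\le e^{2\alpha t/\se^2}\,\|h_0\|_\infty\,\bar p,\qquad
\KL(\nu_t\|\bar p)\le\E H_t\le\KL(\nu_0\|\bar p)+\frac{2\alpha t}{\se^2}.
\]
\end{theorem}
\begin{proof}
By \eqref{super} and Lemma \ref{Ldual}, the Feynman--Kac semigroup $P_t$ of each level, with potential $V_\varsigma$, satisfies $\int\bar p\,P_tg\le\int\bar p\,g$. The factor $1/h_0(X_0)$ replaces the initial law by the restriction of $\bar p$ to $\{h_0>0\}$. Applying the Markov property level by level gives \eqref{FK}. The bound on $\nu_t$ follows from $V_\varsigma\le2\alpha/\se^2$.

For bounded $\phi$, take $g=e^\phi$. Jensen's inequality gives $\E\phi(X_t)-\log\int e^\phi\bar p\le\E H_t$, and we conclude by the variational formula \eqref{DV}.
\end{proof}

\begin{remark}
The rate $\se^{-2}$ cannot be improved. Take $\alpha=2$, $\md=\delta_0$, $\varsigma\equiv\se$ and $\nu_0=\bar p$. Then $s_*(x)=-x$, and $\nu_t$ is a mixture of the $\gamma_\tau$ with $\tau\le a+(b-a)e^{-2t/a}$. In the limit $d\to\infty$, the ball $\{|x|^2/d\le a+2(b-a)e^{-2t/a}\}$ has $\nu_t$-mass $1$ and $\bar p$-mass $O(e^{-2t/a})$. Hence $\liminf_d\KL(\nu_t\|\bar p)\ge2t/\se^2-O(1)$, uniformly in $t$.
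\end{remark}

The theorem depends on the product form of the model. It fails when the model is replaced by the true score.

\begin{proposition}\label{Pexact}
Fix $\alpha$, $\se$, $\sigma_T$, a time $t>0$, and a nonincreasing schedule with $\varsigma(0)<\sigma_T$. Let $\nu_t^{\rm score}$ be the law obtained from \eqref{ALD} with the drift $\nabla\log p_{\varsigma(t)}$ in place of $\varsigma(t)^{-\alpha}s_*$. Start both processes from $p_{\sigma_T}$, and let $d\to\infty$. Then
\[
\sup_{\md}\KL(\nu_t\|\bar p)\le\tfrac12\log d+O(1).
\]
In contrast, for $d=2n$ and $\md=\delta_0\otimes\mathcal N(0,I_n)$ on $\R^n\times\R^n$, there is $c>0$ such that
\[
\KL(\nu^{\rm score}_t\|\bar p)\ge cd\quad\text{for large }d,\qquad\TV(\nu^{\rm score}_t,\bar p)\to1 .
\]
\end{proposition}
\begin{proof}
Under the exact score, the two blocks of coordinates lag behind the schedule by different amounts, so the sample fits no single noise level. The computation is in Appendix \ref{Aexact}.
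\end{proof}

\subsection{Analysis of the output}
Theorem \ref{Tdom} says that the sample resembles data with noise of some magnitude in $[\se,\sigma_T]$. It remains to show that this magnitude comes down to $\se$, and to handle a Gaussian start with large $\sigma_T$. We do so for the model of \cite{SE20}.

\begin{assumption}\label{Ass}
We have $\alpha=1$, $d\ge100$, $0<\se\le1$ and $\sigma_T=\sqrt d$. The measure $\md$ is supported in $\{|y|\le\sqrt d\}$, and $X_0\sim\mathcal N(0,\sigma_T^2I)$. The levels
\[
\sigma_T=\varsigma_0>\varsigma_1>\dots>\varsigma_n=\se
\]
satisfy $\varsigma_{k-1}\le2\varsigma_k$. For $k=1,\dots,n$ in turn, the schedule equals $\varsigma_k$ for a time $A\varsigma_k(\varsigma_{k-1}-\varsigma_k)$, where $A\ge8$. This takes a total time $t_0$, after which the schedule stays at $\se$. The output is $X:=X_{t_0+U}$, where $U$ is independent of the process and uniform on $[0,S]$. Finally,
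\[
K:=A\log d+\frac{A+S}{\se^2}\le d .
\]
\end{assumption}

The only condition on the data is bounded support, and its normalization is a choice of units. As in \cite{SE20}, $\sigma_T$ is comparable to the diameter of the data domain. For geometric levels, the time spent at level $k$ is proportional to $\varsigma_k^2$, again as in \cite{SE20}. We add the final stage of length $U$. From now on, $C$ denotes absolute constants.

\begin{theorem}\label{Tmain}
Suppose that Assumption \ref{Ass} holds. Given $X$, draw $(\tau,Y,Z)$ from $\Pi_X$, so that $X=Y+\sqrt\tau Z$ and $\sqrt\tau\ge\se$. Then the following hold.
\begin{enumerate}[\rm(i)]
\item $\KL\big(\Law(Y,Z)\,\|\,\md\otimes\gamma_1\big)\le CK$.
\item For every Borel set $B$,
\[
\PP\big((Y,Z)\in B\big)\le e^{CK}(\md\otimes\gamma_1)(B)+CA/d.
\]
\item With $\delta:=C\big(A\se/S+\sqrt{AK/d}\,\big)$,
\[
\E\big(\sqrt\tau-\se\big)\le\delta,\qquad\E\big|X-(Y+\se Z)\big|\le\delta\sqrt d .
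\]
\end{enumerate}
\end{theorem}
\begin{proof}
While $\varsigma(t)$ is large, the process stays far from the data, and there $V_\varsigma\le C\varsigma^{-2}$. This gives $H_t\le CK$ with high probability, and leads to (i) and (ii). In the final stage, (i) implies that $\E|X_t|^2/d$ decreases at a rate close to $2(\E\sqrt\tau/\se-1)$. Since it cannot become negative, (iii) follows. Appendix \ref{Amain} contains the full argument.
\end{proof}

\begin{remark}
Fix $A$, $S$ and $\se$, and let $d$ grow. Then $K=O(\log d)$ and $e^{CK}$ is polynomial in $d$.
\begin{enumerate}[\rm(a)]
\item By (ii), a set of superpolynomially small data probability contains $Y$ with probability $O(1/d)$.
\item The samples do not collapse onto a few modes. If $\md$ is uniform on $N$ points, then by (i) the entropy of $Y$ is at least $\log N-CK$.
\item Suppose that $p_{\se}$ satisfies the transport inequality $W_1(\cdot,p_{\se})^2\le\kappa\KL(\cdot\|p_{\se})$. Then (i) and (iii) give
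\[
d^{-1/2}\,W_1\big(\Law(X),p_{\se}\big)\le\delta+C\sqrt{\kappa K/d}.
\]
The schedule does not have to depend on $\kappa$.
\end{enumerate}
The resolution may also improve with $d$. For $\se=d^{-1/4}$ and fixed $A,S$, we get $\E\sqrt\tau=O(d^{-1/4})$, with relative entropy $O(d^{-1/2})$ per coordinate.
\end{remark}

Since the sampler stays where the network was trained, the mean-square loss controls the effect of the network error. For Langevin dynamics in general this is false \cite{CCSW}.

\begin{theorem}\label{Tlearn}
Suppose that Assumption \ref{Ass} holds. Let $s_\theta$ be a Borel field with excess loss $\mathcal E$. Let $\hat X$ solve \eqref{Euler} with steps of length at most $h$, starting from $\mathcal N(0,\sigma_T^2I)$. Then
\[
\TV\big(\Law(\hat X_{t_0+U}),\Law(X)\big)\le\frac{CA}d+C\sqrt{K\Big(\frac{d^3h}{\se^2}+e^{CK}\mathcal E\Big)} .
\]
\end{theorem}
\begin{proof}
We apply Girsanov's theorem up to the first time that $H_t$ or $|X_t|$ is large, and use \eqref{FK} to bound the network error along the path. See Appendix \ref{Alearn}.
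\end{proof}

For fixed $A$, $S$ and $\se$, polynomially many steps and an inverse polynomial excess loss therefore suffice. The next result shows that the one-sided form of Theorem \ref{Tmain} is necessary.

\begin{proposition}\label{Precall}
Fix $\eta\in(0,\frac12)$, $\se\le\frac14$ and $A\ge8$. For every sufficiently large $S$, there are data distributions as in Assumption \ref{Ass} for which
\[
\liminf_{d\to\infty}\ \inf_{\sigma>0}\TV\big(\Law(X),p_\sigma\big)\ge1-2\eta .
\]
\end{proposition}
\begin{proof}
If one component of the data looks like a noisy copy of another, the sampler treats the difference as noise and removes it. Appendix \ref{Arecall} gives such an example.
\end{proof}

\subsection{Analysis of the autonomous system}
When $\vartheta<\se^\alpha$, the first term on the right of \eqref{identity} is positive, and the dynamics can overshoot. For instance, if $\md=\gamma_1$ and $\vartheta=0$, every trajectory tends to the origin. We cancel this term by stopping. Put
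\[
k(x):=\frac{2c_\vartheta(a)q_a(x)}{\tilde L(x)},\qquad\zeta:=\inf\Big\{t:\int_0^tk(X_s)\,ds\ge\mathbf e\Big\},
\]
where $\mathbf e$ is an independent exponential variable of mean one. The rate $k(x)$ is a constant multiple of the density of $\tau$ under $\Pi_x$ at $\tau=a$.

\begin{theorem}\label{Tode}
Let $d$ and $\md$ be arbitrary, $\alpha\ge0$ and $0\le\vartheta\le\se^\alpha/2$. Let $X_t$ solve \eqref{auto} with $X_0\sim p_{\sigma_T}$.
\begin{enumerate}[\rm(i)]
\item We have $\E\zeta\le M\sigma_T^\alpha$ and
\[
\Law(X_\zeta)\le(\sigma_T/\se)^\alpha\,p_{\se}.
\]
\item Let $\vartheta>0$ and let $s_\theta$ be locally Lipschitz with linear growth. Replacing $s_*$ by $s_\theta$ in \eqref{auto}, with the same rate $k$, changes $\Law(X_\zeta)$ by at most $\sqrt{\sigma_T^\alpha\mathcal E/(8\vartheta)}$ in total variation.
\item Let $\alpha>0$, $\vartheta=0$, $d=1$ and $\sigma_T=1$. For all small $\se$, there are a two-point distribution $\md$ and a half-line $B$ such that every finite random time $\zeta'\ge0$ satisfies
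\[
\PP(X_{\zeta'}\in B)\ge c\,(\sigma_T/\se)^\alpha\,p_{\se}(B),
\]
where $c>0$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
In this range of $\vartheta$, the integral in \eqref{identity} is nonpositive. The occupation measure of the stopped process is then bounded by a multiple of $\tilde L$. The details are in Appendix \ref{Aode}.
\end{proof}

For the values $\alpha=1$, $\sigma_T=50$ and $\se=0.01$ used for CIFAR-10 in \cite{SE20}, part (i) gives $\KL(\Law(X_\zeta)\|p_{\se})\le\log5000<8.6$ for the whole image.

\section{Conclusion}
The optimal model with multiplicative noise conditioning is not the score, but it has a property that the score lacks: one density is nearly preserved by its Langevin dynamics at every noise level. As a result, the sampler outputs slightly noisy data points with controlled bias, whatever the structure of the data. It may still lose components of the data.

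Some limitations remain. We use the continuous-time objective, whereas \cite{SE20} trains on finitely many levels. Theorem \ref{Tmain} brings the noise down to $\se(1+o(1))$ only when $\se\gg d^{-1/4}$, and we do not know whether the dependence of its bounds on $\se$ is optimal. Theorem \ref{Tode} has no such restriction, but its stopping rate is not an output of the network.

\appendix
\section{Proofs}
We use two standard facts. The first is the Donsker--Varadhan formula
\begin{equation}\label{DV}
\KL(\nu\|\pi)=\sup_{\phi\text{ bounded}}\Big(\int\phi\,d\nu-\log\int e^\phi d\pi\Big).
\end{equation}
The resulting upper bound on $\int\phi\,d\nu$ extends to all $\phi\ge0$. The formula also gives $\KL(\nu\|\pi)\ge\nu(B)\log(1/\pi(B))-\log2$ for every set $B$.

The second combines Girsanov's theorem \cite[Chapter 7]{LS} with Pinsker's inequality. Let $P$ and $Q$ be the path laws of two processes with the same initial law, noise $\sqrt{2\vartheta}\,dW_t$, and drifts $F_t$ and $F_t'$. Suppose that the drifts are nonanticipating functionals that are locally bounded in $t$ on every continuous path. For a bounded stopping time $\Theta$ and an event $B$ determined by time $\Theta$,
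\begin{equation}\label{Gir}
|P(B)-Q(B)|^2\le\frac1{8\vartheta}\,\E_P\int_0^\Theta|F_t-F_t'|^2dt .
\end{equation}

\subsection{Auxiliary lemmas concerning $s_*$}
\begin{lemma}\label{Lgrowth}
The field $s_*$ is smooth and grows at most linearly. The functions $\tilde L$, $|\nabla\tilde L|$ and $\tilde L|s_*|$ are integrable.
\end{lemma}
\begin{proof}
Each derivative of $\gamma_\tau$ is bounded uniformly in $\tau\in[a,b]$, which gives smoothness. Integrability follows from $\tilde Ls_*=\nabla L$ and $\int|\nabla q_\tau|\le\sqrt{d/\tau}$.

Choose $R$ with $\md(|y|\le R)\ge\frac12$. Under $\Pi_x$ and conditionally on $\tau$, Jensen's inequality gives
\[
\exp\Big(\frac{\E[\,|x-Y|^2\mid\tau]}{2\tau}\Big)\le\Big(\int e^{-|x-y|^2/2\tau}d\md(y)\Big)^{-1}\le2e^{(|x|+R)^2/2\tau}.
\]
Thus $\langle|x-Y|^2\rangle_x\le(|x|+R)^2+2b\log2$, and linear growth follows from \eqref{post}.
\end{proof}

\begin{lemma}\label{Ldual}
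Let $\vartheta\ge0$, $\beta>0$ and $dX_t=\beta s_*(X_t)dt+\sqrt{2\vartheta}\,dW_t$. Let $V$ be smooth and bounded below, and put $P_tg(x):=\E_x[g(X_t)e^{-\int_0^tV(X_s)ds}]$. Suppose that
\[
\vartheta\Delta\tilde L-\beta\nabla\cdot(\tilde Ls_*)-V\tilde L\le-\omega
\]
for a continuous $\omega\ge0$. Then, for every Borel $g\ge0$,
\[
\int\tilde L\,P_tg\,dx+\int_0^t\!\!\int\omega\,P_sg\,dx\,ds\le\int\tilde L\,g\,dx .
\]
\end{lemma}
\begin{proof}
Both sides are integrals of $g$ against Borel measures, and the measure on the right is finite. It therefore suffices to treat $0\le g\in C_c^\infty$. Then $u_t=P_tg$ is nonnegative, continuous, and bounded on bounded time intervals. For $t>0$ it is a classical solution of
\[
\partial_tu=\vartheta\Delta u+\beta s_*\cdot\nabla u-Vu .
\]
This follows from the Feynman--Kac formula and interior parabolic regularity if $\vartheta>0$, and from smoothness of the flow if $\vartheta=0$.

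Let $\psi_n(x)=\psi(x/n)$, where $\psi\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near the origin. Integration by parts gives
\begin{align*}
\frac d{dt}\int u_t\psi_n\tilde L\le{}&-\int u_t\psi_n\omega\\
&+\int u_t\big(2\vartheta\nabla\psi_n\cdot\nabla\tilde L+\vartheta\tilde L\Delta\psi_n-\beta\tilde Ls_*\cdot\nabla\psi_n\big).
\end{align*}
The last integral is $O(1/n)$ by Lemma \ref{Lgrowth}. Integrate in time, let $n\to\infty$, and apply Fatou's lemma.
\end{proof}

\begin{lemma}\label{Lpoint}
Suppose that Assumption \ref{Ass} holds, and write $r=|x|/\sqrt d$.
\begin{enumerate}[\rm(a)]
\item $|s_*(x)|\le\langle|Z|^2\rangle_x^{1/2}\le2\sqrt d+r$.
\item If $r\ge4$, then $s_*(x)\cdot x/|x|\le-\frac45\sqrt d$.
\item If $r\ge2$, then $\langle1/\tau\rangle_x\le32/r^2+8/d$.
\item $\langle\tau\rangle_x\le C(1+r^2)$.
\item $\|\nabla s_*(x)\|\le\se^{-1}\big(1+(2\sqrt d+r)^2\big)$.
\end{enumerate}
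\end{lemma}
\begin{proof}
Here $s_*=-\langle Z\rangle_x$. Condition $\Pi_x$ on $Y=y$, and put $\rho=|x-y|$, so that $|\rho/\sqrt d-r|\le1$. The density of $\tau$ on $[a,b]$ is proportional to
\[
f(\tau)=\tau^{-1-d/2}e^{-\rho^2/2\tau}.
\]
If $\rho=0$, then $Z=0$. Otherwise $\chi=|Z|=\rho/\sqrt\tau$ has density proportional to $e^{-\varphi}$ on $[\rho/\sqrt d,\rho/\se]$, where $\varphi(\chi)=\chi^2/2-(d-1)\log\chi$.

Let $\chi_0$ be the point of this interval nearest to $\sqrt{d-1}$. It minimizes $\varphi$ there, and $\varphi''\ge1$, so $(\chi-\chi_0)^2\le(\chi-\chi_0)\varphi'(\chi)$. We integrate by parts and note that both boundary terms are nonpositive. This gives
\begin{equation}\label{chi}
\E\big[(\chi-\chi_0)^2\mid Y=y\big]\le1 .
\end{equation}

(a) Since $\chi_0\le\max\{\sqrt d,r+1\}$, \eqref{chi} gives $\E[\chi^2\mid Y=y]\le(2\sqrt d+r)^2$.

(b) If $r\ge4$, then $\rho/\se\ge\sqrt d$, so $\chi_0\ge\sqrt{d-1}$ and $\E[\chi\mid Y=y]\ge\sqrt{d-1}-1$. The cosine of the angle between $x$ and $x-y$ is at least $\sqrt{15}/4$. For $d\ge100$, the product of these bounds exceeds $\frac45\sqrt d$.

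(c) Use $1/\tau=\chi^2/\rho^2$, the inequality $\rho\ge r\sqrt d/2$, and the conditional bound in (a).

(d) Let $m=\E[\tau-a\mid Y=y]$. Expanding $\int_a^b\big((\tau-a)\tau f\big)'d\tau\ge0$ gives $a+(1-d/2)m+\rho^2/2\ge0$. Hence $m\le(2a+\rho^2)/(d-2)$.

(e) Differentiation gives $\nabla s_*=-\langle\tau^{-1/2}\rangle_xI+\operatorname{Cov}_{\Pi_x}(Z,Z/\sqrt\tau)$. Apply the Cauchy--Schwarz inequality and (a).
\end{proof}

\subsection{Auxiliary lemmas concerning $X_t$}
In this subsection, Assumption \ref{Ass} holds. Put $t_1=t_0+S$ and $r_t=|X_t|/\sqrt d$. We have $\varsigma_k(\varsigma_{k-1}-\varsigma_k)\le\int_{\varsigma_k}^{\varsigma_{k-1}}u\,du$, and $u-1\le2\log u$ on $[1,2]$. Since also $S\le K\le d$, it follows that
\begin{equation}\label{sched}
\begin{gathered}
t_1\le Ad,\qquad\big|\{t\le t_1:\varsigma(t)<20\}\big|\le800A+S,\\
\int_0^{t_1}\frac{dt}{\varsigma(t)^2}\le A\log\frac da+\frac Sa\le K .
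\end{gathered}
\end{equation}

\begin{lemma}\label{Lradius}
We have $\E r_t^2\le CA$ for $t\in[t_0,t_1]$, and
\[
\PP\Big(\sup_{t\le t_1}r_t\ge6\sqrt d\Big)\le\frac{3A}d,\qquad
\PP\Big(r_t\le\frac{\varsigma(t)}{10}\text{ for some }t\le t_1\Big)\le\frac Cd .
\]
\end{lemma}
\begin{proof}
Write $X_0=\sqrt d\,G$ with $G\sim\gamma_1$, so that $r_0=|G|$. By Girsanov's theorem, $X_t$ almost surely never visits the origin. It\^o's formula gives
\[
dr_t=\Big(\frac{d-1}{d\,r_t}+\frac{s_*(X_t)\cdot X_t}{\sqrt d\,\varsigma(t)|X_t|}\Big)dt+\sqrt{2/d}\,dB_t
\]
for a one-dimensional Brownian motion $B$.

$\bullet$ Step 1: Upper bounds. Let $\ell(t)$ decrease linearly from $\varsigma_{k-1}$ to $\varsigma_k$ during level $k$, and equal $\se$ after $t_0$. Then $\ell\ge\varsigma$ and $-\ell'\le1/(A\varsigma)$. Put $D_t=r_t-4\ell(t)-4$. When $D_t>0$, Lemma \ref{Lpoint}(b) bounds the drift of $D_t$ by
\[
\Big(\frac14-\frac45+\frac4A\Big)\frac1{\varsigma(t)}<0 .
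\]
Hence $(D_t)_+^2+2(t_1-t)/d$ is a nonnegative supermartingale on $[0,t_1]$. Since $\E(D_0)_+^2\le\operatorname{Var}|G|\le1$, its initial mean is at most $3A$. So $\E(D_t)_+^2\le3A$ and $\PP(\sup_tD_t\ge\sqrt d)\le3A/d$. The first two claims follow, because $\ell\le\sqrt d$ always and $\ell\le1$ after $t_0$.

$\bullet$ Step 2: Lower bound. Put $j=2\lfloor d/8\rfloor$, $u_t=r_t/\varsigma(t)$ and $N_t=(5u_t)^{-j}$. By Lemma \ref{Lpoint}(a) and $\varsigma\le\sqrt d$, the drift of $N_t$ within a level is
\[
\frac{jN_t}{|X_t|^2}\Big(j+2-d-\frac{X_t\cdot s_*(X_t)}{\varsigma(t)}\Big)\le\frac{jN_t}{r_t^2}\Big(-\frac12+2u_t+u_t^2\Big).
\]
This is negative if $u_t\le\frac15$. Otherwise $N_t\le1$, and it is at most $11j/\varsigma(t)^2$. At a change of level, $N_t$ jumps down. Thus $N_t+11j\int_t^{t_1}\varsigma^{-2}$ is a nonnegative supermartingale. Moreover,
\[
\E|G|^{-j}=\frac1{(d-2)(d-4)\cdots(d-j)}\le(3d/4)^{-j/2},
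\]
so $\E N_0\le1$. The maximal inequality and \eqref{sched} give
\[
\PP\big(\sup\nolimits_tN_t\ge2^j\big)\le2^{-j}(1+11jK)\le C/d .\qedhere
\]
\end{proof}

\begin{lemma}\label{Lwork}
There is an absolute constant $C_0$ such that $\E H_t\le C_0K$ for all $t\le t_1$, and
\[
\PP\Big(\sup_{t\le t_1}H_t\ge C_0K\Big)\le C/d.
\]
\end{lemma}
\begin{proof}
$\bullet$ Step 1: The initial term. Let $\bar y$ be the mean of $\md$. For $\tau\in[d-1,d]$, Jensen's inequality gives
\begin{align*}
q_\tau(x)&\ge\gamma_\tau(x)\exp\Big(-\frac{|x\cdot\bar y|+d/2}{d-1}\Big)\\
&\ge\gamma_d(x)\exp\Big(-\frac{|x|^2}{2d(d-1)}-\frac{|x\cdot\bar y|+d/2}{d-1}\Big).
\end{align*}
Also $\bar p\ge(Md)^{-1}\int_{d-1}^dq_\tau\,d\tau$ and $M=\log(d/a)\le K\le d$. Since $h_0=\gamma_d/\bar p$ and $X_0=\sqrt d\,G$, we obtain
\[
\log h_0(X_0)\le2\log d+\frac{|G|^2}d+\frac{2|G\cdot\bar y|}{\sqrt d}+1 .
\]
As $|\bar y|\le\sqrt d$, the right side has mean at most $C\log d$, and it exceeds $C\log d$ with probability at most $C/d$.

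$\bullet$ Step 2: The integral term. Suppose that $r_t>\varsigma(t)/10$ for all $t\le t_1$. When $\varsigma(t)\ge20$, Lemma \ref{Lpoint}(c) gives
\[
V_{\varsigma(t)}(X_t)\le2\langle1/\tau\rangle_{X_t}\le C/\varsigma(t)^2 .
\]
At other times we use $V_\varsigma\le2/a$. By \eqref{sched}, the integral in \eqref{work} is then at most $CK$ for all $t\le t_1$. The complementary event has probability at most $C/d$, by Lemma \ref{Lradius}. On that event the integral is still at most $2t_1/a\le2dK$. Together with Step 1, this proves both claims.
\end{proof}

\subsection{Proof of Proposition \ref{Pexact}}\label{Aexact}
Let $J=[b/(1+d^{-1/2}),b]$, which lies in $[a,b]$ for large $d$. For $\tau\in J$,
\[
\KL(q_b\|q_\tau)\le\KL(\gamma_b\|\gamma_\tau)\le\frac d4\Big(\frac b\tau-1\Big)^2\le\frac14 .
\]
The density $\bar p$ is at least $\Pi(\tau\in J)$ times a mixture of these $q_\tau$. By convexity,
\[
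\KL(q_b\|\bar p)\le\tfrac14-\log\Pi(\tau\in J)=\tfrac12\log d+O(1).
\]
The first claim now follows from Theorem \ref{Tdom}.

For the second claim, put $v(t)=\varsigma(t)^2$. Under the exact score, the coordinates are independent centered Gaussians. A coordinate with data variance $\lambda\in\{0,1\}$ has variance $\lambda+e_\lambda(t)$, where
\[
e_\lambda'=-\frac{2(e_\lambda-v)}{\lambda+v},\qquad e_\lambda(0)=b .
\]
Since $v$ is nonincreasing and $v(0)<b$, we have $e_0>v$ at all times. Furthermore,
\[
(e_1-e_0)'=-\frac{2(e_1-e_0)}{1+v}+2(e_0-v)\Big(\frac1v-\frac1{1+v}\Big),
\]
so $\eta:=e_1(t)-e_0(t)>0$. This number does not depend on $d$. Let
\[
B=\big\{(x',x'')\in\R^n\times\R^n:|x''|^2-|x'|^2>(1+\eta/2)n\big\}.
\]
The law of large numbers gives $\nu_t^{\rm score}(B)\to1$. Under every $q_\tau$, the mean of $|x''|^2-|x'|^2$ is $n$. Bernstein's inequality therefore gives $q_\tau(B)\le e^{-c'd}$ for some $c'>0$, uniformly in $\tau\in[a,b]$. So $\bar p(B)\le e^{-c'd}$, and both conclusions follow. \qed

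\subsection{Proof of Theorem \ref{Tmain}}\label{Amain}
Let $\nu=\Law(X)=S^{-1}\int_{t_0}^{t_1}\nu_t\,dt$.

$\bullet$ Step 1: Proof of (i). Theorem \ref{Tdom}, Lemma \ref{Lwork} and convexity give $\KL(\nu\|\bar p)\le C_0K$. The kernel $x\mapsto\Pi_x$ sends $\bar p$ to $\Pi$, and $\nu$ to the law of the triple. Hence
\begin{equation}\label{triple}
\KL\big(\Law(\tau,Y,Z)\,\|\,\Pi\big)\le C_0K .
\end{equation}
Discarding $\tau$ proves (i).

$\bullet$ Step 2: Proof of (ii). Apply \eqref{FK} to $g(x)=\Pi_x((Y,Z)\in B)$. For $t\le t_1$, we get
\[
\E g(X_t)\le e^{C_0K}(\md\otimes\gamma_1)(B)+\PP(H_t\ge C_0K).
\]
Average over $t\in[t_0,t_1]$ and use Lemma \ref{Lwork}.

$\bullet$ Step 3: Moment estimates. Define
\[
\xi_1=\Big(1-\frac{|Z|^2}d\Big)_+,\qquad\xi_2=\frac{|Y\cdot Z|}d,\qquad\xi_3=\Big(\frac{|Z|}{\sqrt d}-1\Big)_+ .
\]
Under $\Pi$, $Z$ is a standard Gaussian independent of $Y$, and $|Y|\le\sqrt d$. The usual Gaussian and chi-square tail bounds give $\Pi(\xi_i>u)\le2e^{-du^2/4}$, so that $\E_\Pi e^{d\xi_i^2/8}\le3$. By \eqref{DV} and \eqref{triple}, the triple obtained from the sampler satisfies
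\[
\E\xi_i^2\le CK/d,\qquad i=1,2,3 .
\]
Lemmas \ref{Lpoint}(d) and \ref{Lradius} also give $\E\tau\le CA$.

$\bullet$ Step 4: Proof of (iii). All moments of $X_t$ are finite, by Lemma \ref{Lgrowth}. For $t\in[t_0,t_1]$, It\^o's formula and \eqref{post} give
\[
\frac d{dt}\E r_t^2=2+\frac2{d\se}\E\big[X_t\cdot s_*(X_t)\big]
=2-\frac2{d\se}\E\big\langle\sqrt\tau|Z|^2+Y\cdot Z\big\rangle_{X_t}.
\]
Average over $[t_0,t_1]$, and use $\E r_{t_1}^2\ge0$ and $\E r_{t_0}^2\le CA$. The result is
\[
\frac1d\E\big[\sqrt\tau|Z|^2+Y\cdot Z\big]\le\se\Big(1+\frac{CA}S\Big).
\]
The left side is at least $\E\sqrt\tau-\E[\sqrt\tau\,\xi_1]-\E\xi_2$. By Step 3 and the Cauchy--Schwarz inequality,
\[
\E(\sqrt\tau-\se)\le\frac{CA\se}S+C\sqrt{\frac{AK}d}.
\]
Finally, $d^{-1/2}|X-Y-\se Z|\le(\sqrt\tau-\se)+\sqrt\tau\,\xi_3$, and the last term has mean at most $C\sqrt{AK/d}$. \qed

\subsection{Proof of Theorem \ref{Tlearn}}\label{Alearn}
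We may assume that $h\le a$, since the bound is trivial otherwise. Let $\Theta$ be the first time at which $H_t\ge C_0K$ or $r_t\ge6\sqrt d$. It is a stopping time on path space. By Lemmas \ref{Lradius} and \ref{Lwork}, the solution of \eqref{ALD} satisfies $\PP(\Theta\le t_1)\le CA/d$.

On the ball $\{r\le6\sqrt d\}$, Lemma \ref{Lpoint} shows that $|s_*|\le8\sqrt d$ and that $s_*$ has Lipschitz constant at most $65d/\se$. On the event $\{t<\Theta\}$,
\[
|X_t-X_{\lfloor t\rfloor}|\le8h\sqrt d/\se+\sqrt2\,|W_t-W_{\lfloor t\rfloor}|.
\]
Therefore
\[
\E\big[|s_*(X_t)-s_*(X_{\lfloor t\rfloor})|^2;\,t<\Theta\big]\le Cd^3h/a .
\]
On the same event, $H_{\lfloor t\rfloor}<C_0K$. So \eqref{FK} and $M\ge1$ give
\[
\E\big[|s_*-s_\theta|^2(X_{\lfloor t\rfloor});\,t<\Theta\big]\le e^{C_0K}\int|s_*-s_\theta|^2\bar p\,dx\le e^{C_0K}\mathcal E .
\]
For an event $B$ of paths on $[0,t_1]$, apply \eqref{Gir} to $B\cap\{\Theta>t_1\}$ and the stopping time $\Theta\wedge t_1$. By \eqref{sched},
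\[
\PP(X_\cdot\in B)\le\PP(\hat X_\cdot\in B)+\frac{CA}d+C\sqrt{K\big(d^3h/a+e^{C_0K}\mathcal E\big)} .
\]
Evaluating both paths at the independent time $t_0+U$ cannot increase their total variation distance. \qed

\subsection{Proof of Proposition \ref{Precall}}\label{Arecall}
Let $\mu_1$ be $\gamma_{1/2}$ conditioned on $\{|y|\le\sqrt d\}$. Markov's inequality shows that $\mu_1\le2\gamma_{1/2}$. Take $\md=\eta\delta_0+(1-\eta)\mu_1$, and put
\[
\mathcal I(x)=\int_a^{4a}\gamma_{1/2+\tau}(x)\,d\tau .
\]
Since $a\le\frac1{16}$, we have for every $x$
\[
\tilde L(x)\,\Pi_x(Y\ne0,\ \tau\le4a)\le\frac2a\mathcal I(x),\qquad
\tilde L(x)\,\Pi_x(\tau>4a)\ge\eta\,\mathcal I(x).
\]
The second bound counts only the contribution of $Y=0$ and $\tau\in[\frac12+a,\frac12+4a]$. By Theorem \ref{Tmain}(iii) and Markov's inequality,
\[
\PP(Y\ne0\text{ or }\tau>4a)\le\Big(1+\frac2{a\eta}\Big)\PP(\tau>4a)\le\Big(1+\frac2{a\eta}\Big)\frac\delta\se .
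\]
As $d\to\infty$, we have $\delta/\se\to CA/S$. So the limit of the right side is at most $\eta$ when $S$ is large. By Theorem \ref{Tmain}(ii), $\PP(|Z|^2>5d/4)\to0$. The ball $B=\{|x|^2\le5d/16\}$ therefore satisfies $\liminf_d\PP(X\in B)\ge1-\eta$. On the other hand,
\[
p_\sigma(B)\le\eta+2\gamma_{1/2}(B)=\eta+o(1)
\]
uniformly in $\sigma$. \qed

\subsection{Proof of Theorem \ref{Tode}}\label{Aode}
$\bullet$ Step 1: The occupation measure. On $[a,b]$,
\[
c_\vartheta'(\tau)=\frac\alpha2\tau^{-\alpha-1}\big(2\vartheta-\tau^{\alpha/2}\big)\le0 .
\]
By \eqref{identity}, Lemma \ref{Ldual} applies with $\beta=1$, $V=k$ and $\omega=2c_\vartheta(b)q_b$. Letting $t\to\infty$ gives
\begin{equation}\label{occ}
\E\int_0^\zeta g(X_s)\,ds\le\frac1{2c_\vartheta(b)}\int g\tilde L\,dx\le\sigma_T^\alpha\int g\tilde L\,dx,\qquad g\ge0 .
\end{equation}

$\bullet$ Step 2: Proof of (i). The choice $g=1$ bounds $\E\zeta$. The choice $g=k\mathbf 1_B$ gives
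\[
\PP(X_\zeta\in B)=\E\int_0^\zeta(k\mathbf 1_B)(X_s)\,ds\le\frac{c_\vartheta(a)}{c_\vartheta(b)}\,q_a(B).
\]
It remains to note that
\[
\frac{c_\vartheta(a)}{c_\vartheta(b)}=\Big(\frac{\sigma_T}\se\Big)^\alpha\frac{1-\vartheta\se^{-\alpha}}{1-\vartheta\sigma_T^{-\alpha}}\le\Big(\frac{\sigma_T}\se\Big)^\alpha .
\]

$\bullet$ Step 3: Proof of (ii). Condition on $\mathbf e$, and apply \eqref{Gir} to the event $\{\zeta\le t,\ X_\zeta\in B\}$ with $\Theta=\zeta\wedge t$. Average over $\mathbf e$, use \eqref{occ} with $g=|s_\theta-s_*|^2$, and let $t\to\infty$. Thus $\PP(X_\zeta\in B)$ exceeds the corresponding probability for $s_\theta$ by at most $\sqrt{\sigma_T^\alpha\mathcal E/(8\vartheta)}$. This proves (ii), where a run with $s_\theta$ that never stops counts as a separate outcome.

$\bullet$ Step 4: Proof of (iii). Let $\se\le\frac12$, $x_0=1-\se$ and $\md=(1-\eta)\delta_0+\eta\delta_1$. Then
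\begin{align*}
L'(x_0)&\ge\eta\int_a^{2a}\tau^{-\alpha/2-1}\se\gamma_\tau(\se)\,d\tau-\int_0^1\tau^{-\alpha/2-1}\gamma_\tau(\tfrac12)\,d\tau\\
&=\kappa_1\eta\,\se^{-\alpha}-\kappa_2,
\end{align*}
where $\kappa_1,\kappa_2\in(0,\infty)$ depend only on $\alpha$. Choose $\eta=2\kappa_2\se^\alpha/\kappa_1$, which is less than $1$ for small $\se$. Then $s_*(x_0)>0$, so trajectories cannot leave $B=[x_0,\infty)$. For every $\zeta'$, it follows that
\[
\PP(X_{\zeta'}\in B)\ge p_{\sigma_T}(B)\ge\gamma_1([1,\infty))>0.15 .
\]
Since $p_{\se}(B)\le\eta+e^{-1/(8\se^2)}=O(\se^\alpha)$, the claim follows. \qed

\end{document}
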